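# The Exact Worst-Case Gap of the Fluid LP in Robust Weakly Coupled Dynamic Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

Hospital admission plans obtained from a fluid linear program (LP) are asymptotically optimal when the patients' transition probabilities are known. D'Aeth et al. (2021) prove this for weakly coupled counting dynamic programs and suggest that their approach carries over to uncertain transitions. We determine exactly how much of the guarantee survives.

We consider $T$ periods and $L$ resources per period. Rewards and resource consumptions are nonnegative, every state has a resource-free action, and each period, state and action has its own uncertainty polytope. The benchmark is the fluid LP under the least favorable transitions. We identify the largest fraction of it that can be guaranteed on all instances as the population grows. With two resources this fraction is exactly $1/T$, and multiplying all capacities by $\kappa\ge 1$ raises it only to $\kappa/(\kappa+T-1)$. With one resource it is $1-1/e$ for $T=2$ and asymptotic to $2/T$. For general $L$ it lies within a factor of 20 of an iterated logarithm divided by $L$.

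We also give a three-state model in which, over long horizons, the LP saves almost everyone under each admissible kernel while no policy can guarantee to save more than a vanishing fraction. Finally, LPs that compute the robust fluid value with the capacities as right-hand side data can require $2^{\Omega(T/\log T)}$ inequalities.

**Keywords:** Weakly Coupled Dynamic Programs, Fluid Approximation, Robust Markov Decision Processes, Resource Augmentation.

## 1 Introduction

A health system that rations beds during a pandemic must act before it knows how quickly patients will fall ill, deteriorate or recover. D'Aeth et al. (2021) plan such decisions on a national scale. They model each of $n$ patients as a dynamic program (DP), couple the patients through per-period resource constraints and pass to a fluid LP. The LP bounds the reward of every feasible policy from above (their Theorem 1). It also yields policies that match this bound to leading order and, with high probability, exceed the capacities by only $\mathcal O(\sqrt{n\log n})$ (their Theorems 2–5).

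These results take the transition probabilities as given. In their Section 6, the authors propose to protect the plan against an uncertainty set, as is customary for Markov decision processes (MDPs). They state that a polyhedral set leads to an LP not much larger than the nominal one.

There is a natural candidate for the role of the fluid LP in this setting: solve it for every admissible transition kernel and keep the smallest value. We call this the *worst-case LP*. It is the best upper bound that the nominal theory provides, and under rectangular uncertainty it equals the Lagrangian relaxation with robust single-patient subproblems. It is tight in the absence of resource constraints, and it is asymptotically tight in the absence of uncertainty. We ask how far it can be from the truth when both are present.

Our contributions, all under the assumptions listed in the abstract, are the following.

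(i) We determine the worst-case ratio between the large-population robust value and the worst-case LP, for every horizon, number of resources and capacity factor. The ratio is an iterate of a one-period function, which we evaluate exactly for one and two resources and up to constants in general. For $T\ge2$, no finite capacity factor restores the nominal guarantee.

(ii) We show that a gap of order at least $T/\log^2T$ already occurs with three states, two actions, constant capacity and one uncertain probability per period that lies in $[0,\rho]$, for any fixed $\rho>0$.

(iii) We show that no LP of polynomial size with the capacities on its right-hand side computes the robust fluid value on all instances.

Lagrangian and LP relaxations of weakly coupled DPs were developed by Hawkins (2003) and Adelman and Mersereau (2008). For known transitions, Gast et al. (2022) and Brown and Zhang (2025) obtain feasible policies that lose $\mathcal O(\sqrt n)$ against the fluid bound, and $\mathcal O(1)$ under nondegeneracy. Yan et al. (2024) show that the bound can be loose by order $\sqrt n$. The gap that we study is of order $n$.

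Rectangular robust MDPs are treated by Iyengar (2005), Nilim and El Ghaoui (2005) and Wiesemann et al. (2013). It is known that robustness interacts badly with decomposition. Caro and Das Gupta (2022) show that index policies can be suboptimal for robust bandits. Closest to our question, Ma et al. (2025) exhibit a positive duality gap in a robust constrained MDP, and Kitamura et al. (2026) prove NP-hardness for such problems. Those models constrain the expected cost of a single agent. Our planner observes a whole population and can ration resources once demand is known, which is what makes a universal multiplicative guarantee possible. We are not aware of an earlier result that quantifies the gap in this setting.

The fluid limit of our model is a multistage adjustable robust LP, a class that is intractable in general (Ben-Tal et al., 2004). Awasthi et al. (2019) compare static and adjustable solutions of two-stage packing problems and prove hardness of approximation. Daryalal et al. (2023) compute dual bounds for multistage problems. We instead compare the fully adjustable value with the perfect-information bound.

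Two ingredients of our guarantee come from auction theory. Splitting a reward into payments and surplus is standard in posted-price arguments (Feldman et al., 2015). For one resource and two periods, our price distribution is the random bid that Syrgkanis and Tardos (2013) use to analyze first-price auctions.

Section 2 sets up the model, and Section 3 determines the worst-case ratio. Sections 4 and 5 contain the three-state example and the LP size bound, and Section 6 discusses extensions. The appendix contains all proofs.

**Notation.** We write $\Delta(\mathcal X)$ for the probability distributions on a finite set $\mathcal X$, $|u|$ for the 1-norm of a vector, $\mathbf e$ for the vector of ones and $z^+=\max\{z,0\}$. Vector inequalities are componentwise. The $k$-fold iterate of $f$ is $f^{\circ k}$, where $f^{\circ0}$ is the identity.

## 2 Robust Weakly Coupled Counting Dynamic Programs

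Section 2.1 adds an uncertainty set to the model of D'Aeth et al. (2021). Section 2.2 identifies its fluid limit and defines the benchmark.

### 2.1 The Model

**Definition 1 (Instance).** *An instance with periods $t=1,\dots,T$ and resources $l=1,\dots,L$ consists of finite state and action sets $\mathcal S$ and $\mathcal A$, admissible actions $\mathcal A_t(s)\subseteq\mathcal A$, an initial distribution $q\in\Delta(\mathcal S)$, rewards $r_t(s,a)\ge0$, consumption vectors $c_t(s,a)\in\mathbb R^L_+$, per-patient capacities $b_{tl}>0$, and nonempty polytopes $\mathcal P_t(s,a)\subseteq\Delta(\mathcal S)$ for $t<T$. Each set $\mathcal A_t(s)$ contains a* free action *that consumes no resources.*

A *kernel* $p=(p_1,\dots,p_{T-1})$ selects a row $p_t(\cdot\,|\,s,a)\in\mathcal P_t(s,a)$ for every $t<T$, $s$ and $a$. We denote the set of kernels by $\mathcal P$. In a hospital, the rewards are years of life gained and the free action denies care.

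In the *$n$-patient system*, the patients start in independent states with expected counts $nq$. Given their states and actions, they move independently according to a common kernel that the planner does not know. Policies may be randomized and history-dependent, and they are evaluated by their worst-case expected total reward over $\mathcal P$. Several patient groups are covered by taking the disjoint union of their state spaces.

To study capacity violations, we allow the planner to use $\kappa nb_{tl}$ units of resource $l$ in period $t$, where $\kappa\ge1$.

### 2.2 The Fluid Limit and the Worst-Case LP

For a fixed kernel $p$, the fluid LP is

$$
\begin{aligned}
\underset{y\ge0}{\text{maximize}}\quad&\sum_{t}\sum_{s,a}r_t(s,a)\,y_t(s,a)\\
\text{subject to}\quad&\sum_a y_1(s,a)=q(s)&&\forall s\\
&\sum_a y_{t+1}(s',a)=\sum_{s,a}p_t(s'\,|\,s,a)\,y_t(s,a)&&\forall s',\ \forall t<T\\
&\sum_{s,a}c_t(s,a)\,y_t(s,a)\le\kappa b_t&&\forall t,
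\end{aligned}\tag{1}
$$

where only admissible actions appear. Let $\theta^{\rm LP}(p)$ be its optimal value for $\kappa=1$.

**Definition 2 (Robust Fluid Value, Worst-Case LP).** *A* fluid policy *assigns to each $p\in\mathcal P$ a feasible solution $y(p)$ of* (1) *such that $y_t(p)$ depends only on $p_1,\dots,p_{t-1}$. We set*

$$
\theta^{\rm R}(\kappa)=\sup_{y(\cdot)}\ \inf_{p\in\mathcal P}\ \sum_t\langle r_t,y_t(p)\rangle
\qquad\text{and}\qquad
\theta^{\rm W}=\inf_{p\in\mathcal P}\theta^{\rm LP}(p).
$$

Clearly $\theta^{\rm R}(1)\le\theta^{\rm W}$. The next two propositions, whose proofs are routine, explain the roles of the two quantities.

**Proposition 1.** *The supremum in Definition 2 is attained. With $\bar r=\sum_t\max_{s,a}r_t(s,a)$, the $n$-patient system has the following properties.*

*(i) A policy whose expected consumption is at most $\kappa nb$ under every kernel has worst-case expected reward at most $n\theta^{\rm R}(\kappa)$.*

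*(ii) Some policy never consumes more than $\kappa nb$ and has worst-case expected reward at least $n\theta^{\rm R}(\kappa)-T\bar r\big(\sqrt{|\mathcal S|n}+2|\mathcal S||\mathcal A|\big)$.*

For prices $\lambda_t\in\mathbb R^L_+$, define the robust value function of a single patient by

$$
g_t^\lambda(s)=\max_{a\in\mathcal A_t(s)}\Big\{r_t(s,a)-\langle\lambda_t,c_t(s,a)\rangle+\min_{P\in\mathcal P_t(s,a)}\langle P,g^\lambda_{t+1}\rangle\Big\},
$$

where the last term is absent for $t=T$. The free action ensures that $g^\lambda_t\ge0$.

**Proposition 2.** *We have $\theta^{\rm W}=\inf_{\lambda\ge0}\big\{\sum_t\langle\lambda_t,b_t\rangle+\langle q,g_1^\lambda\rangle\big\}$.*

**Example 1 (Shielding).** *There are three states: healthy, emergency and exited. Everyone starts healthy. In each period $t<T$, a healthy person is either shielded or not. A shielded person dies, and thus exits, with probability $\delta$. An unshielded person becomes an emergency with an uncertain probability $p_t\in[0,\rho]$. Otherwise the person stays healthy.*

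*An emergency is either admitted, which takes a bed and earns reward 1, or denied care and dies. Both actions lead to the absorbing exited state. Each person who is healthy in period $T$ earns reward 1, so the total reward counts the survivors. There are $\beta$ beds per person in every period.*

*Take $T=3$, $\rho=1$ and $\delta=\beta=1/2$. A planner who knows $p$ can shield just enough people to avoid an overflow. She then shields in at most one period, and at most half of the population, so $\theta^{\rm W}\ge3/4$. A planner who does not know $p$ leaves some fraction $z$ unshielded in period 1. The deaths are at least $1/2-z/4$ under $p=(0,1)$ and at least $z/2$ under $p=(1,1)$. One of these numbers is at least $1/3$, so $\theta^{\rm R}(1)\le2/3$.*

## 3 Approximation Guarantees

Section 3.1 constructs a policy that secures a fixed fraction of $\theta^{\rm W}$. Section 3.2 shows that this fraction is optimal, and Section 3.3 evaluates it.

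### 3.1 A Guarantee from Guessed Prices

Let $D=\{u\in\mathbb R^L_+:|u|\le1\}$.

**Definition 3 (Retention Function).** *For a finite Borel measure $x$ on $D$ and for $w\ge0$, let*

$$
F(x)=\inf_{\mu\in\mathbb R^L_+}\Big\{|\mu|+\int_{\{u\ge\mu\}}(1-|u|)\,x(\mathrm du)\Big\},
\qquad
\phi_L(w)=\sup\{F(x):x(D)\le w\}.
$$

*We set $\gamma_{L,T}(\kappa)=\kappa\cdot\phi_L^{\circ(T-1)}(1/\kappa)$.*

The definition describes one period of uncertainty, with the benchmark and the capacities normalized to 1. The planner divides the population into cohorts, and each cohort prepares for a guessed price vector $u$. By Proposition 2, a cohort can pay these prices and keep a surplus of $1-|u|$. Once demand is known, the planner rations the resources at a clearing price $\mu$. She collects the payments $|\mu|$ and the surplus of every cohort that guessed high enough on all resources.

**Theorem 1 (Guarantee).** *Every instance with $T$ periods and $L$ resources satisfies*

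$$
\theta^{\rm R}(\kappa)\ \ge\ \gamma_{L,T}(\kappa)\cdot\theta^{\rm W}\qquad\forall\kappa\ge1 .
$$

The factor does not depend on the numbers of states and actions, the scale of the data or the size of the uncertainty sets.

### 3.2 A Matching Family of Instances

**Theorem 2 (Tightness).** *For all $L$, $T$ and $\epsilon>0$, there is an instance with $\theta^{\rm W}>0$, consumptions in $\{0,1\}$ and uncertainty sets with at most $L+1$ vertices such that*

$$
\theta^{\rm R}(\kappa)\ \le\ (1+\epsilon)\,\gamma_{L,T}(\kappa)\cdot\theta^{\rm W}\qquad\forall\kappa\ge1 .
$$

In these instances the actions are the price guesses themselves. A larger $u_l$ harms a patient who stays stable but helps one who comes to need resource $l$. Nature congests each resource with the cohorts that guessed too low for it.

Proposition 1 transfers both theorems to finite populations.

**Corollary 1.** *On every fixed instance, some policy respects the capacities $\kappa nb$ and has worst-case expected reward at least $\gamma_{L,T}(\kappa)\,n\theta^{\rm W}-\mathcal O(\sqrt n)$. On the instance of Theorem 2, no policy has worst-case expected reward above $(1+\epsilon)\gamma_{L,T}(\kappa)\,n\theta^{\rm W}$, for any $n$, even if the capacities need only hold in expectation under each kernel.*

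The violations permitted by D'Aeth et al. (2021) do not help. Suppose a policy exceeds $nb$ by at most $o(n)$ with probability $1-o(1)$, uniformly in $p$. Then its expected consumption is at most $(1+o(1))nb$, and $\gamma_{L,T}$ is continuous by Lemma 1 of the appendix.

Corollary 1 limits guarantees relative to the LP. It does not exclude asymptotically optimal robust policies, which exist by Proposition 1.

### 3.3 Evaluating the Ratio

**Theorem 3 (Values).** *Let $h(z)=\ln(1+z)$.*

*(i) We have $\phi_1(w)=1-\mathrm e^{-w}$ and $\phi_2(w)=w/(1+w)$. In particular,*

$$
\gamma_{2,T}(\kappa)=\frac{\kappa}{\kappa+T-1}.
$$

*(ii) For all $L$, $T$ and $\kappa\ge1$,*

$$
\frac{\kappa}{20L}\,h^{\circ(T-1)}(L/\kappa)\ \le\ \gamma_{L,T}(\kappa)\ \le\ \frac{\kappa}{L}\,h^{\circ(T-1)}(L/\kappa).
$$

*(iii) For fixed $L$ and $T\to\infty$, we have $\gamma_{L,T}(1)\sim2/(LT)$. For fixed $T$ and $L\to\infty$, we have $\gamma_{L,T}(1)\sim\ln^{\circ(T-1)}(L)/L$.*

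With two resources, such as general and critical care beds, the worst-case LP can therefore overstate the attainable reward by a factor arbitrarily close to $T$, and never by more. Securing half of it on all instances requires $T-1$ times the capacity. Since $h(z)<z$ for $z>0$, no finite $\kappa$ secures all of it when $T\ge2$, whatever the number of resources.

With one resource, the ratios for $T=2,3,4,5$ are approximately $0.632$, $0.469$, $0.374$ and $0.312$. They are the probabilities that a critical Poisson branching process survives for $T-1$ generations.

## 4 Shielding under an Uncertain Attack Rate

The instances of Theorem 2 have many actions, and their values and capacities shrink exponentially with time. Example 1 has neither feature, yet its gap is also nearly linear in $T$.

**Theorem 4 (Three States).** *Let $\epsilon,\rho\in(0,1]$, and let $T\ge2$ be large enough that $\delta=2\ln T/(T-1)\le\rho$. Then Example 1 with $\beta=\delta/\epsilon$ satisfies*

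$$
\theta^{\rm W}\ \ge\ 1-\epsilon
\qquad\text{and}\qquad
\theta^{\rm R}(\kappa)\ \le\ \frac{10\,\kappa\ln^2T}{\epsilon\rho\,T}\quad\forall\kappa\ge1 .
$$

For fixed $\rho$ and $\kappa$, the choice $\epsilon=T^{-1/2}$ gives $\theta^{\rm W}\to1$ and $\theta^{\rm R}(\kappa)\to0$.

A planner who knows the current attack rate shields only in weeks that fill the hospital, and there can be few such weeks. A planner who learns the rate one week late either shields through many quiet weeks or is caught by a surge.

## 5 Linear Programming Formulations

One might hope to replace the worst-case LP by another small LP that computes $\theta^{\rm R}(1)$. Fix all data of an instance except the capacities. We say that

$$
\max\{d^\top\xi:\ A\xi\le Bb+f\}
$$

*represents* the instance if its optimal value is $\theta^{\rm R}(1)$ for all $b>0$, where $A$, $B$, $d$ and $f$ do not depend on $b$. The fluid LP (1) has this form, and dualizing robust constraints over a polyhedron preserves it.

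**Theorem 5 (LP Size).** *Consider instances with one resource, two actions and uncertainty sets that are points or line segments. Computing $\theta^{\rm R}(1)$ is NP-hard. For infinitely many $T$, there is such an instance with $\mathcal O(T^2)$ states for which every representing LP has $2^{\Omega(T/\log T)}$ inequalities. Both statements also hold with $\theta^{\rm W}$ in place of $\theta^{\rm R}(1)$.*

The size bound needs no complexity assumption. It is a short consequence of a theorem of Göös et al. (2018). A robust LP of the moderate size envisaged by D'Aeth et al. (2021) may thus serve as a conservative approximation, but it cannot be exact in general.

## 6 Extensions

**Uncertain Inflows.** D'Aeth et al. (2021) model arrivals as transitions out of a dormant state. Rectangular uncertainty in the probabilities of these transitions is covered by Definition 1.

**Time-Invariant Kernels.** Appending the period to the state turns every kernel in Theorem 2 into a time-invariant one, so the impossibility result persists when nature cannot vary its choice over time. We have not proved Theorem 1 for that model, whose benchmark can be larger.

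**Open Questions.** We do not have a closed form for $\phi_L$ when $L\ge3$. The policy behind Theorem 1 can use exponentially many cohorts in $LT$, and we do not know whether its ratio is attainable in polynomial time.

## Appendix: Proofs

**Proof of Proposition 1.** For (i), let $y_t(p)$ be the expected state-action counts in period $t$, divided by $n$. They satisfy the constraints of (1) and depend only on $p_1,\dots,p_{t-1}$. Hence they form a fluid policy with the same per-patient reward.

For the remaining claims, let $\mathcal Y_t(\sigma)$ be the set of state-action distributions with state marginal $\sigma$ that use admissible actions and consume at most $\kappa b_t$. This set is compact, and the free action makes it nonempty. Write $\alpha p_t$ for the next state distribution under $\alpha$, and define

$$
Q_t(\alpha)=\langle r_t,\alpha\rangle+\min_{p_t}V_{t+1}(\alpha p_t),\qquad V_t(\sigma)=\max_{\alpha\in\mathcal Y_t(\sigma)}Q_t(\alpha),
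$$

with $Q_T(\alpha)=\langle r_T,\alpha\rangle$.

Given $\alpha\in\mathcal Y_t(\sigma)$ and another distribution $\sigma'$, scale $\alpha$ down in the states where $\sigma'<\sigma$ and assign the excess to the free action in the others. This yields $\alpha'\in\mathcal Y_t(\sigma')$ with $|\alpha-\alpha'|=|\sigma-\sigma'|$. Kernels do not expand the 1-norm, so backward induction shows that $Q_t$ and $V_t$ are Lipschitz with constant $\sum_{\tau\ge t}\max r_\tau\le\bar r$. In particular, all extrema above are attained.

Choosing a maximizer of $Q_t$ in each period guarantees $V_1(q)$. Conversely, against any fluid policy, nature can successively choose $p_t$ to attain the minimum in $Q_t(y_t)$, because $y_t$ depends only on the earlier kernels. This holds the reward to at most $V_1(q)$. Thus $\theta^{\rm R}(\kappa)=V_1(q)$, and the supremum is attained.

For (ii), let $\tilde\sigma_t$ be the empirical state distribution. Take a maximizer $\alpha$ in $V_t(\tilde\sigma_t)$, round $n\alpha$ down, and give the remaining patients the free action. The resulting distribution $\tilde\alpha_t$ respects the capacities and satisfies $|\tilde\alpha_t-\alpha|\le2|\mathcal S||\mathcal A|/n$.

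The empirical distribution of $n$ independent states with mean $\sigma$ has expected distance at most $\sum_s\sqrt{\sigma(s)/n}\le\sqrt{|\mathcal S|/n}$ from $\sigma$. Under any kernel and for $t<T$, we therefore have

$$
\mathbb E\langle r_t,\tilde\alpha_t\rangle+\mathbb E V_{t+1}(\tilde\sigma_{t+1})\ \ge\ \mathbb EV_t(\tilde\sigma_t)-\bar r\Big(\sqrt{|\mathcal S|/n}+2|\mathcal S||\mathcal A|/n\Big).
$$

Period $T$ incurs only the rounding error, and comparing $\mathbb EV_1(\tilde\sigma_1)$ with $V_1(q)$ incurs only the sampling error. Summing proves (ii). □

**Proof of Proposition 2.** Fix $p$ and dualize the resource constraints of (1) for $\kappa=1$. What remains is the occupation measure LP of a single MDP. LP duality gives

$$
\theta^{\rm LP}(p)=\min_{\lambda\ge0}\Big\{\sum_t\langle\lambda_t,b_t\rangle+\langle q,g_1^{\lambda,p}\rangle\Big\},
$$

where $g^{\lambda,p}$ is the value function under $p$. Backward induction shows that $g^{\lambda,p}\ge g^\lambda$. Equality holds if every row of $p$ attains the minimum in the definition of $g^\lambda$, and such a kernel belongs to $\mathcal P$ by rectangularity. Interchanging the infima over $p$ and $\lambda$ completes the proof. □

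Theorems 1 and 2 use the following properties of the retention function.

**Lemma 1.** *The function $\phi_L$ is nonnegative, nondecreasing and 1-Lipschitz, and $\phi_L(w)\le w$. The supremum defining $\phi_L(w)$ can be restricted to finitely supported measures of mass exactly $w$.*

**Proof of Lemma 1.** We have $F(0)=0$, and adding a measure of mass $z$ increases $F$ by an amount in $[0,z]$. This proves everything except the restriction to finite support.

Let $x'$ be the image of $x$ when each coordinate is rounded down to a multiple of $1/K$. Rounding does not decrease $1-|u|$, and $u\ge\mu+\mathbf e/K$ implies that the rounded vector is at least $\mu$. Hence $F(x')\ge F(x)-L/K$, and we let $K\to\infty$. □

**Proof of Theorem 1.** We use induction on $T$. For $T=1$ there are no transitions, so $\theta^{\rm R}(\kappa)\ge\theta^{\rm R}(1)=\theta^{\rm W}$, while $\gamma_{L,1}(\kappa)=1$.

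Let $T\ge2$, and write $\theta=\theta^{\rm W}$ and $\gamma'=\gamma_{L,T-1}(\kappa)$. We may assume that $\theta>0$ and, after rescaling the consumptions in period $T$, that $b_T=\mathbf e$.

*Step 1: a plan for each guess.* For $u\in D$, let

$$
g^u(s)=\max_{a\in\mathcal A_T(s)}\big\{r_T(s,a)-\theta\langle u,c_T(s,a)\rangle\big\}\ \ge\ 0 .
$$

Form an instance $I^u$ with $T-1$ periods by deleting period $T$ and adding $\min_{P\in\mathcal P_{T-1}(s,a)}\langle P,g^u\rangle$ to $r_{T-1}(s,a)$. It satisfies Definition 1. Its single-patient value functions are those of the original instance with $\lambda_T=\theta u$. Applying Proposition 2 to both instances gives

$$
\theta\ \le\ \theta|u|+\theta^{\rm W}(I^u).
$$

By the induction hypothesis and the attainment in Proposition 1, $I^u$ has a fluid policy $y^u$ with capacity factor $\kappa$ that guarantees $\gamma'\theta(1-|u|)$.

Extend $y^u$ to period $T$ by using the actions that attain $g^u$, ignoring the capacities of that period. For $p\in\mathcal P$, let $R^u$ be the total original reward of this plan and $C^u\in\mathbb R_+^L$ its consumption in period $T$. Its period-$T$ reward minus $\theta\langle u,C^u\rangle$ equals

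$$
\sum_{s,a}y^u_{T-1}(s,a)\,\langle p_{T-1}(\cdot\,|\,s,a),g^u\rangle,
$$

which is at least the reward that was added in $I^u$. Therefore

$$
R^u-\theta\langle u,C^u\rangle\ \ge\ \gamma'\theta(1-|u|)\qquad\forall p\in\mathcal P.\tag{2}
$$

*Step 2: mixing and rationing.* Let $m$ be a finitely supported probability distribution on $D$. In periods $t<T$, use $\sum_um_uy^u_t$, which is feasible by convexity. In period $T$ a fluid policy may depend on the entire kernel, so it can solve

$$
\max\Big\{\sum_um_uz_uR^u\ :\ \sum_um_uz_uC^u\le\kappa\mathbf e,\ \ 0\le z_u\le1\Big\}.\tag{3}
$$

A fraction $z_u$ of cohort $u$ in each state follows the cohort's plan, and the rest takes the free action. This defines a fluid policy. Since all rewards are nonnegative, its total reward is at least the value of (3).

*Step 3: the value of rationing.* By LP duality with multipliers $\theta\mu$, the value of (3) equals

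$$
\min_{\mu\ge0}\Big\{\kappa\theta|\mu|+\sum_um_u\big(R^u-\theta\langle\mu,C^u\rangle\big)^+\Big\}.
$$

If $u\ge\mu$, then (2) and $C^u\ge0$ show that the positive part is at least $\gamma'\theta(1-|u|)$. The value is thus at least $\kappa\theta F(\gamma'm/\kappa)$ under every kernel. Taking the supremum over $m$ and using Lemma 1, we obtain

$$
\theta^{\rm R}(\kappa)\ \ge\ \kappa\,\phi_L(\gamma'/\kappa)\,\theta\ =\ \gamma_{L,T}(\kappa)\,\theta .\qquad\square
$$

**Proof of Theorem 2.** Choose $\eta=1/K$, $K\in\mathbb N$, such that $(1-2LT\eta)(1+\epsilon)\ge1$.

*The instance.* The states are $\dagger$ (dead), $*$ (stable) and the pairs $(l,v)$ with $l\in\{1,\dots,L\}$ and $v\in\{0,\eta,\dots,1\}$. They have weights $\omega(\dagger)=0$, $\omega(*)=\eta$ and $\omega(l,v)=v$. All patients start in $*$, and $b_{tl}=\eta^t$.

The free action earns nothing and leads to $\dagger$. The other actions are the vectors $u\in D\cap\eta\mathbb Z^L$. Such an action consumes one unit of resource $l$ in the states $(l,v)$ and nothing elsewhere. In state $s$, it earns $\omega(s)$ if $t=T$ and nothing otherwise. The set $\mathcal P_t(s,u)$ is the convex hull of $L+1$ distributions:

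- $P^0$ moves to $*$ with probability $\omega(s)(1-|u|)$, and to $\dagger$ otherwise;
- $P^l$, for $l=1,\dots,L$, moves to $(l,u_l)$ with probability $\omega(s)$, and to $\dagger$ otherwise.

It suffices to prove that $\theta^{\rm W}\ge(1-2LT\eta)\eta^T$ and $\theta^{\rm R}(\kappa)\le\gamma_{L,T}(\kappa)\eta^T$.

*The worst-case LP.* Write arbitrary prices as $\lambda_t=\eta^{T-t}\nu_t$, so that $\sum_t\langle\lambda_t,b_t\rangle=\eta^T\sum_t|\nu_t|$. Let

$$
G_t=\Big(1-\sum_{\tau>t}\big(|\nu_\tau|+2L\eta\big)\Big)^+.
$$

We claim that

$$
g^\lambda_t(*)\ \ge\ \eta^{T-t+1}G_t\qquad\text{and}\qquad g_t^\lambda(l,v)\ \ge\ \eta^{T-t}(vG_t-\nu_{tl}).\tag{4}
$$

For $t=T$, any action $u$ achieves these values. Suppose that (4) holds for $t+1$. If $G_t=0$, the claim follows from $g_t^\lambda\ge0$.

Otherwise $G_t=G_{t+1}-|\nu_{t+1}|-2L\eta>0$. Let $u_l$ be the smallest multiple of $\eta$ with $u_l\ge\nu_{t+1,l}/G_{t+1}+\eta$. Since $G_{t+1}\le1$, we have $|u|\,G_{t+1}\le|\nu_{t+1}|+2L\eta$. Hence $(1-|u|)G_{t+1}\ge G_t>0$, and $u$ is an action. Taking it in state $s$ gives

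$$
\begin{aligned}
\langle P^0,g^\lambda_{t+1}\rangle&\ge\omega(s)(1-|u|)\,\eta^{T-t}G_{t+1}\ \ge\ \omega(s)\,\eta^{T-t}G_t,\\
\langle P^l,g^\lambda_{t+1}\rangle&\ge\omega(s)\,\eta^{T-t-1}(u_lG_{t+1}-\nu_{t+1,l})\ \ge\ \omega(s)\,\eta^{T-t}G_t .
\end{aligned}
$$

Subtracting the price paid in period $t$ proves (4). In particular $g_1^\lambda(*)\ge\eta^TG_1$, and Proposition 2 yields $\theta^{\rm W}\ge(1-2LT\eta)\eta^T$.

*The robust value.* Fix a fluid policy and $\epsilon'>0$. We construct a kernel period by period. Define

$$
x_t(u)=\eta^{-t}\sum_s\omega(s)\,y_t(s,u)\qquad\text{and}\qquad X_t=\sum_ux_t(u).
$$

Then $X_1\le1$, and the total reward is $\eta^TX_T$.

Once $p_1,\dots,p_{t-1}$ are fixed, so is $x_t$. Since $F(x_t/\kappa)\le\phi_L(X_t/\kappa)$, there is $\mu\ge0$ with

$$
\kappa|\mu|+\sum_{u\ge\mu}(1-|u|)\,x_t(u)\ \le\ \kappa\big(\phi_L(X_t/\kappa)+\epsilon'\big).\tag{5}
$$

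In every state, let $p_t$ use $P^0$ for the actions $u\ge\mu$. For each other action $u$, let it use $P^l$ for some $l$ with $u_l<\mu_l$.

In period $t+1$, the mass in $*$ is $\eta^t\sum_{u\ge\mu}(1-|u|)x_t(u)$. It contributes at most $\sum_{u\ge\mu}(1-|u|)x_t(u)$ to $X_{t+1}$. For each $l$, every occupied state $(l,v)$ has $v<\mu_l$, and a total mass of at most $\kappa\eta^{t+1}$ in these states can avoid the free action. They therefore contribute at most $\kappa\mu_l$. By (5),

$$
X_{t+1}/\kappa\ \le\ \phi_L(X_t/\kappa)+\epsilon'.
$$

Lemma 1 gives $X_T\le\gamma_{L,T}(\kappa)+\kappa T\epsilon'$, and we let $\epsilon'\to0$. □

Theorem 3 rests on one upper and two lower estimates of $\phi_L$.

**Lemma 2.** *For all $w\ge0$, we have $\phi_L(w)<1$ and $\int_0^{\phi_L(w)}(1-z)^{-L}\,\mathrm dz\le w$. In particular, $L\phi_L(w)\le h(Lw)$.*

**Proof of Lemma 2.** For $k\in\mathbb N_0^L$, let $\zeta_k$ be the product measure on $\mathbb R^L_+$ whose $l$-th factor has density $k_lz^{k_l-1}$ if $k_l\ge1$ and is the unit mass at $0$ if $k_l=0$. Then $\zeta_k\{\mu\le u\}=\prod_lu_l^{k_l}$. Dirichlet's integral gives

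$$
\zeta_k\{|\mu|\le z\}=\frac{\prod_lk_l!}{|k|!}\,z^{|k|}.
$$

Set $\zeta=\sum_k\frac{|k|!}{\prod_lk_l!}\,\zeta_k$. For $|u|<1$ and $0\le z<1$, the multinomial theorem and the geometric series yield

$$
\zeta\{\mu\le u\}=\frac1{1-|u|}\qquad\text{and}\qquad\zeta\{|\mu|\le z\}=\sum_kz^{|k|}=(1-z)^{-L}.
$$

Suppose that $x(D)\le w$ and $F(x)\ge v$ with $0\le v<1$. Then $v-|\mu|\le\int_{\{u\ge\mu\}}(1-|u|)\,x(\mathrm du)$ for all $\mu\ge0$. We integrate this inequality against $\zeta$ over $\{|\mu|\le v\}$. Tonelli's theorem gives

$$
\int_0^v(1-z)^{-L}\,\mathrm dz\ \le\ \int_{\{|u|<1\}}(1-|u|)\,\zeta\{\mu\le u\}\,x(\mathrm du)\ \le\ w .
$$

The left-hand side diverges as $v\to1$, so $\phi_L(w)<1$. Letting $v$ increase to $\phi_L(w)$ proves the integral bound. The last claim follows from $(1-z)^{-L}\ge\mathrm e^{Lz}$. □

**Lemma 3.** *Let $Z=Lw$. For all $w\ge0$, we have $L\phi_L(w)\ge1-\mathrm e^{-Z}$. For $L\ge2$, $w\in(0,1]$ and $a\in(0,1)$, we also have*

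$$
L\phi_L(w)\ \ge\ \min\Big\{a(1-a)Z,\ a^2\ln\frac{(1-a)Z}{a^2}\Big\}.\tag{6}
$$

**Proof of Lemma 3.** Let $v=(1-\mathrm e^{-Z})/L$, and let $x$ be the image of the measure $\mathrm dz/(1-Lz)$ on $[0,v]$ under $z\mapsto z\mathbf e$. Its mass is $w$, and the integral in Definition 3 equals $(v-\max_l\mu_l)^+\ge v-|\mu|$. Thus $F(x)\ge v$.

For (6), let $x$ be $w$ times the uniform distribution on $\{u\ge0:|u|=a\}$. The part of this simplex with $u\ge\mu$ is a copy scaled by $(1-|\mu|/a)^+$. Hence

$$
F(x)=\inf_{z\ge0}\Big\{z+(1-a)\,w\,\big((1-z/a)^+\big)^{L-1}\Big\}.
$$

If $z\ge a(1-a)$, the expression in braces is at least $a(1-a)\ge a(1-a)Z/L$.

Otherwise $1-z/a\ge a$. The inequality $1-y\ge\mathrm e^{-y/(1-y)}$ for $y\in[0,1)$ then gives $1-z/a\ge\mathrm e^{-z/a^2}$. The expression is therefore at least $z+(1-a)w\,\mathrm e^{-Lz/a^2}$, whose minimum over $z\in\mathbb R$ is

$$
\frac{a^2}{L}\Big(1+\ln\frac{(1-a)Z}{a^2}\Big).\qquad\square
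$$

**Proof of Theorem 3.** *(i)* Lemma 2 gives $\phi_1(w)\le1-\mathrm e^{-w}$ and $\phi_2(w)\le w/(1+w)$. Lemma 3 matches the first bound.

For the second, let $v=w/(1+w)$, and let $x$ be the image of $\mathrm dz/(1-v)$ on $[0,v]$ under $z\mapsto(z,v-z)$. Its mass is $w$, and the integral in Definition 3 equals $(v-|\mu|)^+$, so $F(x)=v$. Finally, $1/\phi_2(w)=1/w+1$ implies $\phi_2^{\circ(T-1)}(1/\kappa)=1/(\kappa+T-1)$.

*(ii)* The upper bound follows by iterating $L\phi_L(w)\le h(Lw)$. For the lower bound, we show that

$$
20L\,\phi_L(w)\ \ge\ h(20Lw)\qquad\forall w\in[0,1].\tag{7}
$$

Write $Z=Lw$. If $Z\le1$, then Lemma 3 and the inequality $\mathrm e^{-z}\ge1/(1+20z)$ on $[0,1]$ give

$$
L\phi_L(w)\ \ge\ \int_0^Z\mathrm e^{-z}\,\mathrm dz\ \ge\ h(20Z)/20 .
$$

If $Z>1$, then $L\ge2$, and (6) with $a=1/2$ gives $L\phi_L(w)\ge\frac14\min\{Z,\ln 2Z\}\ge\frac14h(Z)$. This is at least $h(20Z)/20$ because $1+20Z\le(1+Z)^5$ for $Z\ge1$.

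Since $\phi_L$ maps $[0,1]$ into itself, we can iterate (7) to obtain

$$
20L\,\phi_L^{\circ(T-1)}(1/\kappa)\ \ge\ h^{\circ(T-1)}(20L/\kappa)\ \ge\ h^{\circ(T-1)}(L/\kappa).
$$

*(iii)* Let $Z_k=L\phi_L^{\circ k}(1)$. Lemmas 2 and 3 give $1-\mathrm e^{-Z_k}\le Z_{k+1}\le h(Z_k)$.

For fixed $L$, the sequence is therefore positive and decreases to $0$, with $Z_{k+1}=Z_k-Z_k^2/2+\mathcal O(Z_k^3)$. Hence $1/Z_{k+1}-1/Z_k\to1/2$ and $Z_k\sim2/k$.

For fixed $T$, combine Lemma 2 with (6) for $a$ arbitrarily close to $1$. This shows that $L\phi_L(w)\sim\ln(Lw)$ whenever $Lw\to\infty$ with $w\le1$. As $Z_0=L$, induction on $k$ gives $Z_k\sim\ln^{\circ k}(L)$ for $L\to\infty$. □

**Proof of Theorem 4.** Let $H_t$ be the healthy mass in period $t$.

For a known kernel, leave a mass $\min\{H_t,\beta/p_t\}$ unshielded, with $\beta/0=\infty$, and admit all emergencies. This plan is feasible. Whenever anyone is shielded in period $t$, a mass of exactly $\beta$ is admitted in period $t+1$. Nobody is admitted twice, so shielding occurs in at most $1/\beta$ periods. Each such period causes at most $\delta$ deaths, and there are no other deaths. Hence $\theta^{\rm W}\ge1-\delta/\beta=1-\epsilon$.

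Now fix a fluid policy. Nature causes a *surge*, $p_t=\rho$, if at least half of $H_t$ is unshielded, and it sets $p_t=0$ otherwise. A surge gives $H_{t+1}\le(1-\rho/2)H_t$. Since $\delta\le\rho$, every period gives $H_{t+1}\le(1-\delta/2)H_t$, so

$$
H_T\ \le\ \mathrm e^{-\delta(T-1)/2}\ =\ 1/T.
$$

Let $k=\lceil2\ln T/\rho\rceil$. Emergencies arise only from surges, and each of the first $k$ surges yields at most $\kappa\beta$ admissions. If there are fewer than $k$ surges, the remaining reward is $H_T\le1/T$. Otherwise, the remaining reward is at most the healthy mass after the $k$-th surge, which is at most $\mathrm e^{-\rho k/2}\le1/T$. Thus

$$
\theta^{\rm R}(\kappa)\ \le\ \kappa\beta k+1/T.
$$

The condition $\delta\le1$ forces $T\ge4$. Hence $\ln T\ge1$, $\beta\le3\ln T/(\epsilon T)$ and $k\le3\ln T/\rho$, which gives the stated bound. □

**Proof of Theorem 5.** Take a graph on the nodes $\mathcal V=\{2,\dots,T\}$ with $M\ge1$ edges. The instance has one waiting state per edge, each with initial mass $1/M$, together with the emergency and exited states of Example 1. Waiting earns and consumes nothing.

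A patient waiting at edge $\{i,j\}$, $i<j$, becomes an emergency in period $i$ with an uncertain probability $p_{ij}\in[0,1]$. Otherwise she becomes an emergency in period $j$. Set $b_1=1$ and $b_t=z_t/M$ for $z\in(0,1]^{\mathcal V}$.

Admitting as many emergencies as possible is a fluid policy, and it is optimal under every kernel. Hence $\theta^{\rm R}(1)=\theta^{\rm W}$. Its reward is $\sum_t\min\{b_t,\text{arrivals in period }t\}$. This is concave in $(p_{ij})$ and therefore minimized when each edge sends all of its mass to one endpoint. The reward is then $1/M$ times the $z$-weight of the chosen endpoints.

The chosen endpoints form a vertex cover, and every vertex cover contains such a choice. Therefore

$$
M\theta^{\rm R}(1)=M\theta^{\rm W}=\tau(z),
$$

where $\tau(z)$ is the minimum weight of a vertex cover. Taking $z=\mathbf e$ proves NP-hardness.

Suppose now that an LP with $N$ inequalities represents the instance. After absorbing constants into its data, we have $\tau(z)=\max\{d^\top\xi:A\xi\le Bz+f\}$ on $(0,1]^{\mathcal V}$. We apply the dualization argument of Martin (1991).

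Let $\mathcal D$ be the set of vectors that dominate a convex combination of indicator vectors of vertex covers. By separation and homogeneity, $x\in\mathcal D$ if and only if $\langle x,z\rangle\ge\tau(z)$ for all $z\in(0,1]^{\mathcal V}$. This is equivalent to

$$
\max_{\xi,z}\big\{d^\top\xi-\langle x,z\rangle:\ A\xi\le Bz+f,\ 0\le z\le\mathbf e\big\}\ \le\ 0,
$$

because the feasible points with $z>0$ exist and are therefore dense in the feasible polyhedron. By LP duality, the condition holds if and only if there are $v,v'\ge0$ with

$$
A^\top v=d,\qquad B^\top v-v'\le x,\qquad f^\top v+\mathbf e^\top v'\le0 .
$$

The independent set polytope of the graph equals $\{x\ge0:\mathbf e-x\in\mathcal D\}$. It is thus a projection of a polyhedron with at most $N+3|\mathcal V|+1$ facets.

Göös et al. (2018, Theorem 1) construct an infinite family of graphs for which every polyhedron that projects onto the independent set polytope has $2^{\Omega(|\mathcal V|/\log|\mathcal V|)}$ facets. For these graphs, $N\ge2^{\Omega(T/\log T)}$. □
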